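# Interpolation and the Reliability of Time Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time iteration converges in concave dynamic programs when functions are stored exactly, but in practice they are interpolated. This paper asks which interpolation methods leave the procedure reliable. I allow any number of endogenous states on a compact set, finitely many shocks, and inequality constraints that keep choices inside the state space. If the slope of the value function is interpolated within the convex hull of nearby nodal values, the policy error on a fine grid is eventually small, whatever the initial guess and whichever roots are selected. Among continuous local rules that reproduce constants on uniform grids, this condition is also necessary: every other rule admits, in some smooth problem, a false solution on every fine grid. Interpolating the policy function instead of the slope can produce convergence to a false solution in a three-state problem. In smooth, strongly concave problems with slack constraints, multilinear interpolation of the slope converges to a unique limit on fine grids. With an occasionally binding constraint it can oscillate forever, at an amplitude of the order of the mesh.

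## 1. Introduction

Time iteration is a standard way of solving dynamic models with occasionally binding constraints. Rendahl (2013) gives it a general foundation by showing that, in concave problems, each step on the first-order conditions reproduces a step of value function iteration. The method therefore inherits the convergence of dynamic programming.

This equivalence does not survive interpolation. With several state variables, an interpolated slope is usually not the gradient of any function, so there is no value function whose iterates could be tracked. Rendahl points out that the stability theory for interpolated value functions does not apply directly. He also describes two implementations. His definition of the method carries forward the policy and the Lagrange multipliers, while his computations carry forward the slope of the value function. The two are identical in exact arithmetic, and he chooses the second for convenience.

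Does it matter what is interpolated, and how? I show that it does, and I identify the condition that decides the matter. Throughout, the problem is concave, the state space is compact, feasible choices are interior to it, and the shock takes finitely many values.

Suppose that the interpolated *slope* lies in the convex hull of its values at nearby nodes. Then the welfare loss of the computed policy is at most a geometrically vanishing term plus a term proportional to the mesh (Proposition 1). The second term is quadratic in the mesh for multilinear interpolation if the value function has bounded curvature. The result holds in any dimension, with binding constraints, from any initial guess, and for any choice among multiple roots.

The convex hull condition cannot be weakened. Any continuous local rule that reproduces constants but violates the condition admits, in some smooth and strongly concave problem, a false solution on every fine uniform grid (Proposition 2). The shape-preserving cubic used by Rendahl satisfies the condition with one state variable, and violates it when applied componentwise with two. Nor can the policy function replace the slope. In a three-state example, time iteration with multilinearly interpolated policies converges to a limit whose error does not shrink with the mesh (Proposition 4).

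A small eventual error is not the same as convergence. In smooth, strongly concave problems with slack constraints, multilinear interpolation of the slope on a fine grid does converge globally to a unique limit (Proposition 3). A single occasionally binding constraint can destroy this property, and the example that shows this attains the order of the policy error bound (Proposition 5).

The closest antecedents are Gordon (1995) and Stachurski (2008), who prove that nonexpansive approximation preserves the contraction property of value function iteration, and Santos and Vigo-Aguiar (1998), who obtain second-order value errors and first-order policy errors for that method. In certain one-asset models, time iteration contracts the sup-distance between prices or marginal utilities (Deaton and Laroque, 1992; Li and Stachurski, 2014), and the nonexpansiveness argument then applies to linear interpolation of those objects. Coleman (1991) relies on monotonicity instead. Neither property is available in the problems considered here. Maliar and Maliar (2013) give numerical evidence in favour of approximating the slope, and Santos (2000) bounds the error of a given policy by its Euler residuals when solutions are interior. To my knowledge, there is no earlier global error bound for interpolated time iteration in this generality, and no earlier characterisation of the rules that admit one.

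Several ingredients are borrowed. I measure errors by approximate supergradients (Brøndsted and Rockafellar, 1965). Passing these through a Bellman step is the idea behind inexact cuts in stochastic programming (Guigues, 2020), and is related to the value losses of turnpike theory (McKenzie, 1986). Reading interpolation weights as probabilities is familiar from Kushner and Dupuis (2001). The Hessian inequality behind Proposition 3 is of the kind used by Santos (1991).

## 2. Analysis

I first describe the problem and the interpolated algorithm. I then state three general results, and finally explain the mechanism and apply it to common interpolation methods.

### 2.1. A General Problem

Consider the Bellman equation

$$v(x,z)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta E_z v(y,z')\},\tag{1}$$

where $x\in X\subset\mathbb R^\ell$, and $E_z$ is the expectation over next period's shock $z'$ given $z\in Z$.

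**ASSUMPTION 1.**

*(i) $X$ is compact and convex, $Z$ is finite, and $\beta\in(0,1)$.*

*(ii) The correspondence $\Gamma(x,z)=\{y:\mathbf m(x,y,z)\le0\}$ is continuous. The finitely many components of $\mathbf m$ are continuously differentiable and jointly convex in $(x,y)$. For each $(x,z)$, some $y$ satisfies all constraints strictly.*

*(iii) $F(\cdot,\cdot,z)$ is continuously differentiable and strictly concave on the set of feasible pairs.*

*(iv) There is a compact convex set $Y\subset\operatorname{int}X$ containing every $\Gamma(x,z)$.*

Then $v$ is continuous and concave in $x$, and the optimal policy $g$ is unique and continuous (Stokey *et al.*, 1989, ch. 9). Part (iv) corresponds to Rendahl's Assumption 3(i). If only the optimal policy is known to be interior, one can add bounds on $y$ that change neither $v$ nor $g$, and impose them in the algorithm.

Fix $d>0$ such that the closed $d$-neighbourhood $Y_d$ of $Y$ lies in $\operatorname{int}X$. Let $L$ be a Lipschitz constant on $Y_d$ for all the concave functions $v(\cdot,z)$. As in Rendahl (2013), the columns of $\mathbf J_x$ and $\mathbf J_y$ are the gradients of the constraints.

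Let $\hat X\subset X$ be a finite grid. An interpolation method $\mathcal I$ turns an array $p:\hat X\times Z\to\mathbb R^\ell$ into a function $\mathcal Ip(y,z)$ that is continuous in $y\in Y$.

**DEFINITION 1.** *Given an array $p_n$, **fitted time iteration** takes $y=g_{n+1}(x,z)$ and $\mu$ to be any solution of*

$$F_y(x,y,z)-\mathbf J_y(x,y,z)\mu+\beta E_z\,\mathcal Ip_n(y,z')=0,\qquad \mu\ge0,\quad \mathbf m\le0,\quad \mu\cdot\mathbf m=0,\tag{2}$$

*and at the nodes sets*

$$p_{n+1}(x,z)=F_x(x,y,z)-\mathbf J_x(x,y,z)\mu.\tag{3}$$

*A sequence generated in this way from an arbitrary $p_0$ is a **run**. A constant run is a **solution of the discretised equations**.*

The algorithm solves (2) only at the nodes, but the equation defines a policy on all of $X$. A solution always exists. A continuous map on a nonempty compact convex set has a solution to its variational inequality (Hartman and Stampacchia, 1966), and strict feasibility supplies the multipliers. The solution need not be unique, since $\mathcal Ip_n$ need not be monotone.

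**DEFINITION 2.** *The method $\mathcal I$ has the **hull property** with radius $\rho$ if, for all $p$, $y$ and $z$,*

$$\mathcal Ip(y,z)=\sum_j\omega_j\,p(x_j,z)$$

*for some nodes with $|x_j-y|\le\rho$ and some weights $\omega_j\ge0$ that sum to one. The weights may depend on $p$, $y$ and $z$. The method is **centred** if they can be chosen so that $\sum_j\omega_jx_j=y$.*

Multilinear and simplicial interpolation have the hull property and are centred.

### 2.2. Results

I measure the error in a slope $q\in\mathbb R^\ell$ by how far it is from being a supergradient:

$$D(x,z,q)=\max_{\tilde x\in X}\{v(\tilde x,z)-v(x,z)-q\cdot(\tilde x-x)\}\ge0,\qquad \Delta(p)=\max_{\hat X\times Z}D(x,z,p(x,z)).$$

The error in a feasible choice is its one-period loss,

$$\lambda(x,y,z)=v(x,z)-F(x,y,z)-\beta E_zv(y,z')\ge0.$$

Let $v^{g_n}$ be the value of following $g_n$ forever.

**PROPOSITION 1.** *Let Assumption 1 hold, and let $\mathcal I$ have the hull property with radius $\rho\le d$. Set $\eta=2L\rho$. If $\mathcal I$ is centred and $v(x,z)+\frac\Lambda2|x|^2$ is convex in $x$ on $Y_d$, one may instead set $\eta=\Lambda\rho^2/2$. Define*

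$$\varepsilon_n=\beta^n\Delta(p_0)+\frac{\beta\eta}{1-\beta}.$$

*Then every run satisfies, for all $n\ge1$ and $(x,z)\in X\times Z$,*

$$\Delta(p_n)\le\varepsilon_n,\qquad\lambda(x,g_n(x,z),z)\le\varepsilon_n,\qquad 0\le v(x,z)-v^{g_n}(x,z)\le\frac{\varepsilon_n}{1-\beta}.$$

*If $F+\frac\alpha2|y|^2$ is concave in $y$ for some $\alpha>0$, then also $|g_n(x,z)-g(x,z)|\le\sqrt{2\varepsilon_n/\alpha}$.*

*Proof.* In Appendix A. □

The curvature condition on $v$ is automatic if the constraints do not depend on $x$, as with borrowing limits, and $F_x$ is $\Lambda$-Lipschitz in $x$. In that case $v+\frac\Lambda2|x|^2$ is a maximum of convex functions.

For the converse, I consider uniform grids $\hat X=X\cap h\mathbb Z^\ell$ and methods that use the same formula in every cell.

**DEFINITION 3.** *A **local rule** consists of a finite stencil $S\subset\mathbb Z^\ell$ and a continuous map $R:[0,1]^\ell\times(\mathbb R^\ell)^S\to\mathbb R^\ell$, with*

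$$\mathcal Ip\big(h(i+\theta),z\big)=R\big(\theta,(p(h(i+s),z))_{s\in S}\big),\qquad i\in\mathbb Z^\ell,\ \theta\in[0,1]^\ell.$$

*The formula must agree on the common faces of adjacent cells and reproduce constant data. The rule is **reliable** for a given problem if*

$$\lim_{h\to0}\ \sup_{\text{runs}}\ \limsup_{n\to\infty}\ \max_{\hat X\times Z}|g_n-g|=0.$$

The map $R$ may be nonlinear in the data.

**PROPOSITION 2.** *A local rule is reliable for every problem satisfying Assumption 1 if and only if*

$$R(\theta,b)\in\operatorname{conv}\{b_s:s\in S\}\quad\text{for all }\theta\text{ and all data }b=(b_s)_{s\in S}.\tag{4}$$

*If (4) fails, then for every $\beta$ close enough to one there is a deterministic problem satisfying Assumption 1, with a smooth, strongly concave return and linear state-independent constraints, that has the following property. For every sufficiently small $h$, the discretised equations have a solution whose policy error is at least one at every node.*

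*Proof.* In Appendix A. □

Proposition 1 does not say that a run settles down. For that I need more regularity.

**ASSUMPTION 2.** *$F(\cdot,\cdot,z)$ is twice continuously differentiable, with Hessian at most $-\alpha\,\mathrm{Id}$ for some $\alpha>0$. Every constraint is slack at $g(x,z)$ for all $(x,z)$. The function $v(\cdot,z)$ is twice continuously differentiable on $X$.*

Santos (1991) derives the last condition from conditions of the first two kinds.

**PROPOSITION 3.** *Let Assumptions 1 and 2 hold, let $\mathcal I$ be multilinear interpolation on $X\cap h\mathbb Z^\ell$, and fix $\vartheta\in(\sqrt\beta,1)$. For all sufficiently small $h$, the discretised equations have exactly one solution $(p^h,g^h)$, and every run converges to it at the rate $O(\vartheta^n)$. Moreover,*

$$\max_{\hat X\times Z}|p^h-v_x|+\sup_{X\times Z}|g^h-g|\le C\tau_h,\qquad \tau_h=\max_{Y\times Z}|\mathcal Iv_x-v_x|,$$

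*with $C$ independent of $h$. Here $\tau_h=o(h)$, and $\tau_h=O(h^2)$ if $v$ is three times continuously differentiable.*

*Proof.* In Appendix A. □

### 2.3. Discussion

#### 2.3.1. Why the slope?

Two properties of $D$ drive Proposition 1. First, a step of time iteration shrinks it by the factor $\beta$. This holds one point at a time, so the slopes at different nodes need not fit together into a gradient. Second, $D$ is convex in $q$, so averaging slopes cannot increase it.

What remains is that a slope computed at a node $x_j$ is used at a nearby point $y$. The cost of this displacement can be bounded in terms of the true value function alone. No bound on the iterates or their multipliers is needed.

The second property concerns slopes specifically. Averaging policies and then applying the nonlinear map $F_x$ can give a slope far outside the hull of the nodal slopes. Section 3.1 shows that the resulting error can sustain itself.

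#### 2.3.2. Which rules qualify?

*Piecewise cubic Hermite interpolation (PCHIP).* With one state variable, PCHIP is monotone between adjacent nodes (Fritsch and Butland, 1984). It therefore satisfies (4), as does Rendahl's other method, linear interpolation.

With two or more state variables, suppose PCHIP is applied to each component of the slope, one coordinate at a time. Take data that vary only along the first axis, with first two components

$$(0,0),\quad(0,0),\quad(1,1),\quad(1,2)$$

at four consecutive nodes. In the middle cell, the first component has endpoint derivatives $0$ and $0$, and the second has $0$ and $1$. The value at the midpoint is thus $(1/2,\,3/8)$. Its second component is below its first, which is true of none of the data. Hence (4) fails. Preserving the shape of each component is not enough.

*Higher-order linear rules.* Any linear local rule with a negative weight fails. For example, cubic Lagrange interpolation maps the data $0,1,1,0$ to $9/8$ at the midpoint.

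*Changes of variable.* Suppose one interpolates $\Phi(p)$ multilinearly and then inverts, where $\Phi$ is a homeomorphism of $\mathbb R^\ell$ onto a convex set. With one state variable this always satisfies (4). With more, it fails as soon as $\Phi^{-1}$ bends some line segment.

The false solutions in Proposition 2 oscillate at the scale of the grid and exploit multiple roots of (2). I do not claim that they attract nearby runs. The first example below has neither limitation on its dynamics: the relevant roots are unique and the false solution is attracting.

## 3. Two Examples

Both examples are deterministic, work for every $\beta\in(0,1)$, and are analysed by hand.

### 3.1. Interpolating the Policy Function

The direct implementation of Rendahl's Definition 1 stores $g_n$ and $\mu_n$ at the nodes and interpolates both multilinearly. It then replaces $\mathcal Ip_n(y)$ in (2) by

$$F_x(y,\mathcal Ig_n(y))-\mathbf J_x(y,\mathcal Ig_n(y))\,\mathcal I\mu_n(y).\tag{5}$$

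Let $\ell=3$, $\kappa=1/120$ and $K=1/(\beta\kappa)$. Define

$$Ax=(x_1/2,\ 0,\ Kx_2),\qquad X=[-6,6]\times[-3,3]\times[-3K-3,\,3K+3].$$

Write $u=y-Ax$, and let $y$ be feasible when $|u_k|\le2$ for $k=1,2,3$. The return is

$$F(x,y)=-\psi(u)+w(x)-\beta w(y),\qquad \psi(u)=\tfrac12u_1^2+\tfrac12u_2^2+\tfrac12\big(u_3+\kappa\sin^2\pi u_2\big)^2.$$

Here $w(x)=-\frac\epsilon2x^\top Wx$, where $W$ solves $W=\mathrm{Id}+\beta A^\top WA$ and $\epsilon>0$ is small.

**PROPOSITION 4.** *This problem satisfies Assumptions 1 and 2, and $g(x)=Ax$. On the grid $X\cap h\mathbb Z^3$ with $h\le1$, let*

$$\bar g(x)=\begin{cases}Ax+(0,1,0)&\text{if }x_1/h\text{ is odd},\\ Ax&\text{otherwise.}\end{cases}$$

*Consider time iteration based on (5), started with zero multipliers.*

*(i) The policy $\bar g$ is a fixed point, and it attracts every run that starts sufficiently close to it.*

*(ii) Let $g_0$ equal $\bar g$ at the nodes with $x_1=\pm h$, and equal the true policy at all other nodes. Then the first-order conditions have a unique solution at every step, and $g_n=\bar g$ on the grid for all $n\ge\log_2(6/h)$.*

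*By contrast, multilinear interpolation of the slope, started from $p_0(x)=F_x(x,g_0(x))$, gives the true policy in one step.*

*Proof.* In Appendix A. □

Thus an error confined to two planes of nodes spreads to about half of the grid. The iteration then stops changing, and it satisfies its own Euler equation exactly at every node. Refining the grid leaves the size of the error unchanged.

### 3.2. An Occasionally Binding Constraint

I now return to linear interpolation of the slope. Let $\ell=1$, $K\ge10/\beta^2$ and $X=[-K-2,1]$, with

$$F(x,y)=-(x^2+xy+y^2),\qquad\Gamma(x)=\{y:\ y\le-Kx,\ \ -K-1\le y\le1/2\}.$$

At the optimum, the constraint $y\le-Kx$ binds for $x\ge0$ and is slack for $x<0$. The other two bounds are always slack.

**PROPOSITION 5.** *This problem satisfies Assumption 1. The slope $v_x$ is continuous and linear on each side of zero, and $g(0)=0$. On the grid $X\cap h\mathbb Z$ with $h\le1/2$, let $p_0$ equal $v_x$ except that $p_0(0)>0$. However small $p_0(0)$ is, every run from $p_0$ satisfies*

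$$g_n(0)=0\ \text{ for odd }n,\qquad\limsup_{n\to\infty}g_{2n}(0)\le-h/2.$$

*Proof.* In Appendix A. □

Linear interpolation represents the true slope without error here, so the true solution also solves the discretised equations. It is nevertheless unstable. Proposition 1 bounds the eventual policy error by $O(h)$, and the example attains that order. It also shows that slackness cannot be dropped from Assumption 2 together with the smoothness of $v$ that it brings: a smooth, strongly concave return alone does not ensure convergence.

## 4. Concluding Remarks

The exact equivalence between time iteration and value function iteration is lost on a grid, but a global error bound remains available. For the concave problems studied here, it suffices to interpolate the slope of the value function within the convex hull of nearby values. No other local rule for the slope is reliable for all such problems, and multilinear interpolation of policies and multipliers is not reliable either.

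The counterexamples are constructed for the purpose, and they do not show that the methods in question fail in any particular calibrated model. They show that those methods need a model-specific justification, which multilinear interpolation of the slope does not. I have not treated unbounded returns, interpolation over a continuous shock, or Rendahl's improvement algorithm.

## A Proofs

**LEMMA 1.** *Let $(y,\mu)$ solve (2) at $(x,z)\in X\times Z$ given an array $p$, and let $p^+=F_x-\mathbf J_x\mu$. Then*

$$D(x,z,p^+)+\lambda(x,y,z)\le\beta\max_{\tilde y\in Y}E_z\big[v(\tilde y,z')-v(y,z')-\mathcal Ip(y,z')\cdot(\tilde y-y)\big].$$

*Proof.* Put $q=E_z\mathcal Ip(y,z')$. The concave function $F-\mu\cdot\mathbf m$ is at least $F$ at feasible pairs. At $(x,y)$ it equals $F$ and has gradient $(p^+,-\beta q)$. For $\tilde x\in X$ and $\tilde y=g(\tilde x,z)$, it follows that

$$F(\tilde x,\tilde y,z)\le F(x,y,z)+p^+\cdot(\tilde x-x)-\beta q\cdot(\tilde y-y).$$

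Add $\beta E_zv(\tilde y,z')$ to both sides, so that the left-hand side becomes $v(\tilde x,z)$. Substituting $F(x,y,z)=v(x,z)-\lambda(x,y,z)-\beta E_zv(y,z')$ gives

$$v(\tilde x,z)-v(x,z)-p^+\cdot(\tilde x-x)+\lambda(x,y,z)\le\beta\big\{E_z[v(\tilde y,z')-v(y,z')]-q\cdot(\tilde y-y)\big\}.$$

Now maximise over $\tilde x$. □

**LEMMA 2.** *Under the hypotheses of Proposition 1, for all $y,\tilde y\in Y$ and all $z$,*

$$v(\tilde y,z)-v(y,z)-\mathcal Ip(y,z)\cdot(\tilde y-y)\le\Delta(p)+\eta.$$

*Proof.* Suppress $z$. Write $\mathcal Ip(y)=\sum_j\omega_jp(x_j)$ and $\xi_j=x_j-y$. Since $|\xi_j|\le d$, the translated point $\tilde y+\xi_j$ lies in $Y_d$. Using it as $\tilde x$ in the definition of $D(x_j,p(x_j))$ gives

$$v(\tilde y+\xi_j)-v(y+\xi_j)-p(x_j)\cdot(\tilde y-y)\le\Delta(p).$$

Averaging over $j$ bounds the expression in the lemma by

$$\Delta(p)+\Big[v(\tilde y)-\sum_j\omega_jv(\tilde y+\xi_j)\Big]+\Big[\sum_j\omega_jv(y+\xi_j)-v(y)\Big].$$

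Each bracket is at most $L\rho$.

In the centred case, $\sum_j\omega_j\xi_j=0$. The second bracket is then nonpositive by concavity. The first is at most $\frac\Lambda2\sum_j\omega_j|\xi_j|^2\le\Lambda\rho^2/2$, by Jensen's inequality applied to $v+\frac\Lambda2|\cdot|^2$. □

### A.1 Proof of Proposition 1

Both $D$ and $\lambda$ are nonnegative. By Lemmas 1 and 2, both $\Delta(p_{n+1})$ and $\lambda(x,g_{n+1}(x,z),z)$ are therefore at most $\beta(\Delta(p_n)+\eta)$. Since $\Delta(p_0)\le\varepsilon_0$ and $\beta(\varepsilon_n+\eta)=\varepsilon_{n+1}$, the first two bounds follow by induction.

Along the path generated by $g_n$, telescoping gives

$$v-v^{g_n}=E\sum_{t\ge0}\beta^t\lambda(x_t,x_{t+1},z_t),$$

which yields the third bound. Finally, under strong concavity $\lambda(x,\cdot,z)$ is $\alpha$-strongly convex on $\Gamma(x,z)$, with minimum zero at $g(x,z)$. Hence $\lambda(x,y,z)\ge\frac\alpha2|y-g(x,z)|^2$. □

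### A.2 Proof of Proposition 2

If (4) holds, the rule has the hull property with radius $O(h)$. By Proposition 1, the eventual loss $\lambda$ is $O(h)$ uniformly over runs. The function $\lambda$ is continuous on the compact set of feasible triples and vanishes only at $y=g(x,z)$. The rule is therefore reliable.

Now suppose that (4) fails at $(\theta,b)$. I construct a problem in which an overshoot of the interpolant regenerates the data that caused it.

*Step 1: a direction.* By continuity, we may take $\theta$ rational and in $(0,1)^\ell$. Consider the vectors $e$ for which $e\cdot R(\theta,b)>\max_se\cdot b_s$ and for which distinct vectors $b_s$ have distinct values of $e\cdot b_s$. They form a nonempty open cone. Such a cone contains arbitrarily large balls, and hence a point $\xi\in\theta+\mathbb Z^\ell$. Put $e=\xi/|\xi|$ and

$$\sigma_-=\min_se\cdot b_s,\qquad\sigma_+=\max_se\cdot b_s,\qquad\sigma^*=e\cdot R(\theta,b),\qquad c=\sigma_--1.$$

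Take any $\beta<1$ with $\beta^2(\sigma^*-c)>\sigma_+-c$, and define $u_s=(e\cdot b_s-c)/\beta$. Then

$$\beta(\sigma_--c)<1<u_s<\beta(\sigma^*-c)\quad\text{for all }s\in S.\tag{A.1}$$

*Step 2: the problem.* Complete $e$ to an orthonormal basis $e,e_2,\dots,e_\ell$. Write $x=te+x_\perp$ and $y=t'e+y_\perp$, with coordinates $x_k=e_k\cdot x$ and $y_k=e_k\cdot y$ for $k\ge2$. Put $u=t'-\beta t$. When $\ell=1$, all perpendicular terms are absent.

Choose a smooth map $\gamma:\mathbb R\to e^\perp$, compactly supported in $(1/2,\infty)$, with $\gamma(u_s)=(b_s)_\perp$ for all $s$. This is possible because $u_s$ determines $b_s$. Choose $T$ with $\beta(T+1)+\max_su_s+1<T$. Let $X$ be the closed ball of radius $T+1$ about the origin, and let

$$\Gamma=\{y:\ |t'|\le T,\ \ 0\le y_k\le1/\ell\text{ for }k\ge2\}\subset\operatorname{int}X.$$

With $\chi(x_\perp)=\sum_{k\ge2}\delta\sin(x_k/\delta)\,e_k$ and $w(t)=ct-\frac\epsilon2t^2$, define

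$$F=-\tfrac12u^2+\gamma(u)\cdot\chi(x_\perp)-\tfrac C2|x_\perp|^2-\tfrac12|y_\perp|^2-B\sum_{k\ge2}y_k+w(t)-\beta w(t').$$

The positive constants are chosen in this order: $\delta$ and $\epsilon$ small, then $C$ and $B$ large. None depends on $h$.

To verify strong concavity, split $-\frac12u^2$ into two halves.

- Since $t^2-\beta t'^2=(1-\beta^3)t^2-2\beta^2tu-\beta u^2$, the function $-\frac14u^2+w(t)-\beta w(t')$ is strongly concave in $(t,u)$ for small $\epsilon$.
- The function $-\frac14u^2+\gamma(u)\cdot\chi(x_\perp)-\frac C2|x_\perp|^2$ has second derivative in $u$ at most $-\frac14$ for small $\delta$. Its cross derivatives are bounded, and its Hessian in $x_\perp$ is $-C\,\mathrm{Id}+O(1/\delta)$. It is therefore strongly concave in $(u,x_\perp)$ for large $C$.

The remaining terms are strongly concave in $y_\perp$. Thus $F$ is strongly concave, and Assumption 1 holds.

The function $u\mapsto-\frac12u^2+\gamma(u)\cdot\chi(x_\perp)$ is strictly concave, with value and derivative zero at $u=0$. Substitution in (1) then shows that

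$$v(x)=w(t)-\tfrac C2|x_\perp|^2,\qquad g(x)=\beta te.$$

*Step 3: a pattern.* Since $\xi$ is rational, it has a positive multiple $\nu\in\mathbb Z^\ell$ that is longer than the diameter of $S$. The points $\zeta_j=\xi+j\nu$, $j\in\mathbb Z$, lie on the line $\mathbb Re$. Each has fractional part $\theta$, and their stencils $\zeta_j-\theta+S$ are pairwise disjoint.

Assign a target slope to every lattice point as follows. On the stencil of each $\zeta_j$ with $j$ even, place the data $b$. Everywhere else, place the vector $b_s$ with $e\cdot b_s=\sigma_-$. For this pattern, the $e$-component of the interpolant at $h\zeta_j$ equals $\sigma^*$ for even $j$ and $\sigma_-$ for odd $j$.

*Step 4: an exact solution.* Let the node $x$ have target $b_{s(x)}$. Choose an even $j$ for which $h\zeta_j$ is closest to $(\beta t+u_{s(x)})e$, and let $\Sigma_x$ be the segment from $h\zeta_j$ to $h\zeta_{j+1}$. For small $h$, every point of $\Sigma_x$ satisfies $|t'|<T$ and $u=u_{s(x)}+O(h)$.

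Given any selection $(y(x))_x\in\prod_x\Sigma_x$, define $p(x)=F_x(x,y(x))$. Explicitly,

$$e\cdot p(x)=\beta u-\beta\gamma'(u)\cdot\chi(x_\perp)+c-\epsilon t,\qquad e_k\cdot p(x)=e_k\cdot\gamma(u)\cos(x_k/\delta)-Cx_k.$$

Interpolation on the line $\mathbb Re$ uses only nodes with $x_\perp=O(h)$. At these nodes, uniformly over selections,

$$|p(x)-b_{s(x)}|\le\epsilon(T+1)+O(h).\tag{A.2}$$

The $e$-component of the Euler equation at $x$ has residual

$$\mathcal E_x=-u+\beta\big(e\cdot\mathcal Ip(y(x))-c\big)+\gamma'(u)\cdot\chi(x_\perp)+\beta\epsilon t'.$$

The last two terms are $O(\delta+\epsilon)$. By (A.1), (A.2) and the continuity of $R$, we can fix $\delta$ and $\epsilon$ so small that, for all small $h$, $\mathcal E_x>0$ when $y(x)$ is the even endpoint of $\Sigma_x$ and $\mathcal E_x<0$ when it is the odd endpoint. This holds whatever is selected at the other nodes.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if each component takes opposite signs on the corresponding pair of opposite faces (Kulpa, 1997). Hence some selection makes every $\mathcal E_x$ zero.

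The other components of (2) hold with multipliers $\mu_k=B-\beta e_k\cdot\mathcal Ip(y(x))$ on the constraints $y_k\ge0$. By (A.2), $\mathcal Ip$ is bounded on the relevant segment of the line, independently of small $h$. These multipliers are therefore nonnegative for large $B$. The constraints do not depend on $x$, so (3) holds by the definition of $p$.

This is a solution of the discretised equations. At every node, $|y(x)-g(x)|=u_{s(x)}+O(h)\ge1$ for small $h$. □

### A.3 Proof of Proposition 3

Below, $C$ denotes constants independent of $h$ and of the run. Terms $o(1)$ vanish as $h\to0$, uniformly over states and runs.

*Step 1: a norm.* Put $M=-v_{xx}$ and $\bar M=E_zM(g(x,z),z')$. With derivatives of $F$ evaluated at $(x,g(x,z),z)$, let

$$N=-F_{yy}+\beta\bar M,\qquad G=N^{-1}F_{yx}.$$

Differentiating the first-order and envelope conditions gives $g_x=G$ and $M=-F_{xx}-F_{xy}G$. Rearranging,

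$$M=-\begin{pmatrix}\mathrm{Id}\\G\end{pmatrix}^{\!\top}\nabla^2F\begin{pmatrix}\mathrm{Id}\\G\end{pmatrix}+\beta G^\top\bar MG\ \ge\ \alpha\,\mathrm{Id}+\beta G^\top\bar MG.$$

Define $|q|_{x,z}=|M(x,z)^{-1/2}q|$ and $\|p\|=\max_{\hat X\times Z}|p(x,z)|_{x,z}$. This norm is equivalent to the sup-norm, uniformly in $h$.

Suppose that $|q(z')|_{g(x,z),z'}\le1$ for all $z'$. For any vector $\xi$, the Cauchy–Schwarz inequality gives

$$\xi\cdot\beta G^\top E_zq(z')\le\beta\,(\xi^\top G^\top\bar MG\xi)^{1/2}\le\sqrt\beta\,(\xi^\top M\xi)^{1/2}.$$

Therefore, in general,

$$|\beta G^\top E_zq(z')|_{x,z}\le\sqrt\beta\,\max_{z'}|q(z')|_{g(x,z),z'}.\tag{A.3}$$

*Step 2: localisation.* Proposition 1 applies with $\eta=O(h^2)$. After some date in any run, all solutions of (2) thus lie within $Ch$ of $g(x,z)$. For small $h$ the constraints are slack there. Writing $f=\mathcal Ip-v_x$, equation (2) becomes

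$$F_y(x,y,z)+\beta E_zv_x(y,z')+\beta E_zf(y,z')=0.$$

The true policy solves this equation with $f=0$. Take two such solutions, $y$ and $\tilde y$, corresponding to $f$ and $\tilde f$. Integrating second derivatives along the segment between them gives

$$\begin{aligned}y-\tilde y&=\beta\,(N^{-1}+o(1))\,E_z[f(y,z')-\tilde f(\tilde y,z')],\\ p^+(x,z)-\tilde p^+(x,z)&=\beta\,(G^\top+o(1))\,E_z[f(y,z')-\tilde f(\tilde y,z')].\end{aligned}\tag{A.4}$$

The interpolation nodes of $y$ lie within $Ch$ of $g(x,z)$, and $M$ is uniformly continuous. So for every array $r$,

$$|\mathcal Ir(y,z')|_{g(x,z),z'}\le(1+o(1))\|r\|.\tag{A.5}$$

*Step 3: accuracy.* Take $\tilde f=0$, and decompose $f=\mathcal I(p-v_x)+(\mathcal Iv_x-v_x)$. For small $h$ and large $n$, (A.3)–(A.5) give

$$\|p_{n+1}-v_x\|\le\vartheta\|p_n-v_x\|+C\tau_h.$$

Hence

$$\limsup_n\|p_n-v_x\|\le C\tau_h.\tag{A.6}$$

Multilinear interpolation reproduces affine functions. Taylor's theorem therefore gives $\tau_h=o(h)$, and $\tau_h=O(h^2)$ when $v$ is $C^3$.

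*Step 4: contraction.* By (A.6), $\mathcal I(p_n-v_x)$ eventually has Lipschitz constant $o(1)$. So does $\mathcal Iv_x-v_x$. Indeed, within a cell, each partial derivative of $\mathcal Iv_x$ is an average of difference quotients of $v_x$, and $v_{xx}$ is uniformly continuous.

For any two runs and all large $n$, we therefore have

$$f(y,z')-\tilde f(\tilde y,z')=\mathcal I(p_n-\tilde p_n)(y,z')+o(1)|y-\tilde y|.$$

The first line of (A.4) now gives $|y-\tilde y|\le C\|p_n-\tilde p_n\|$. The second line, with (A.3) and (A.5), gives

$$\|p_{n+1}-\tilde p_{n+1}\|\le\vartheta\|p_n-\tilde p_n\|.$$

Comparing a run with its own shift shows that slopes and policies converge at the rate $O(\vartheta^n)$. The limit solves the discretised equations by continuity. Comparing two constant runs proves uniqueness. The error bound follows from (A.6) and the first line of (A.4). □

### A.4 Proof of Proposition 4

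*The problem.* Put $\phi(u)=u_3+\kappa\sin^2\pi u_2$. On the cube $[-2,2]^3$ we have $|\phi|\le3$ and $|\phi\,\partial_{22}\phi|\le6\pi^2\kappa<1/2$. Hence

$$\nabla^2\psi\ge\operatorname{diag}(1,\tfrac12,0)+\nabla\phi\nabla\phi^\top>0,$$

and $\psi$ is strongly convex on the cube. The matrix $W$ exists because $A$ has spectral radius $1/2$, and

$$x^\top Wx-\beta y^\top Wy=|x|^2-2\beta u^\top WAx-\beta u^\top Wu.$$

So $F$ is strongly concave for small $\epsilon$. Feasible choices stay at least one unit from the boundary of $X$ in each coordinate. Since $\psi\ge0$, with equality only at $u=0$, we obtain $v=w$ and $g(x)=Ax$. Assumptions 1 and 2 follow.

*The iteration.* Let $u(x)=g_n(x)-Ax$, and suppose that $\mu_n=0$. Multilinear interpolation reproduces $Ax$, and the terms in $w$ cancel from the Euler equation. Any solution $y=Ax+u^+$ therefore satisfies the Kuhn–Tucker conditions for minimising $\psi(u^+)-b\cdot u^+$ over the cube, with $b$ held fixed at

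$$b=\beta A^\top\nabla\psi(\mathcal Iu(y))=\Big(\tfrac\beta2\,\mathcal Iu_1(y),\ \phi(\mathcal Iu(y))/\kappa,\ 0\Big).$$

If $|b_1|,|b_2|<2$, the minimiser is the interior point $(b_1,b_2,-\kappa\sin^2\pi b_2)$. The new multipliers are then zero, and

$$u_1^+=\tfrac\beta2\,\mathcal Iu_1(y),\qquad u_2^+=\frac{\mathcal Iu_3(y)}\kappa+\sin^2\big(\pi\,\mathcal Iu_2(y)\big),\qquad u_3^+=-\kappa\sin^2\pi u_2^+.\tag{A.7}$$

*Part (ii).* Suppose that $u_1=u_3=0$, and that $u_2$ is the indicator of $x_1/h\in O$ for a set $O$ of odd integers. Then (A.7) applies to every solution. It forces $y_1=x_1/2$, and this determines $u^+$ uniquely.

If $x_1/h$ is even, $y_1$ is a grid coordinate. Then $\mathcal Iu_2(y)\in\{0,1\}$ and $u^+=0$. If $x_1/h$ is odd, $y_1$ is a midpoint. Then $u^+=(0,1,0)$ when one of the two adjacent indices belongs to $O$, and $u^+=0$ otherwise.

Within the grid, $O$ is thus replaced by $\{2j\pm1:j\in O\}$. It follows that $\bar g$ is a fixed point. Starting from $O=\{\pm1\}$, after $n$ steps the set consists of all odd indices of absolute value below $2^{n+1}$. This proves (ii).

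*Part (i).* Let $\bar u=\bar g-Ax$ and $a_k=\max_{\hat X}|u_k-\bar u_k|$. Suppose that

$$\mathcal N=\max\{a_1/h,\ a_2,\ 4a_3/\kappa\}\le1/160.$$

Then (A.7) applies to every solution, and $a_1^+\le a_1/2$.

The function $\mathcal I\bar u_2$ depends only on the first coordinate and is $1/h$-Lipschitz. Hence $\mathcal Iu_2(y)$ is within $2\mathcal N$ of $\mathcal I\bar u_2(Ax)$, which belongs to $\{0,\frac12,1\}$. At these three points $\sin^2\pi t$ has zero derivative, and its second derivative is bounded by $2\pi^2$. Therefore

$$a_2^+\le\mathcal N/4+4\pi^2\mathcal N^2\le\mathcal N/2,\qquad 4a_3^+/\kappa\le4\pi^2(a_2^+)^2\le\mathcal N/2.$$

So $\mathcal N$ is at least halved at each step.

*The slope version.* At every node, $g_0(x)-Ax$ is $0$ or $(0,1,0)$, and in both cases $A^\top\nabla\psi=0$. Thus $p_0=\nabla w=v_x$. This function is linear, so $\mathcal Ip_0=v_x$ and (2) is the exact first-order condition. □

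### A.5 Proof of Proposition 5

*The true solution.* By the intermediate value theorem, the equations

$$M_+=2(1-K+K^2)+\beta K^2M_-,\qquad M_-=2-\frac1{2+\beta M_+}$$

have a solution with $M_-\in[3/2,2]$. Put

$$v(x)=-\tfrac12M_+x^2,\quad g(x)=-Kx\quad(x\ge0),\qquad\quad v(x)=-\tfrac12M_-x^2,\quad g(x)=\frac{|x|}{2+\beta M_+}\quad(x\le0).$$

Since $\beta M_+\ge10K$, this policy lies strictly between the two fixed bounds. It satisfies the first-order conditions, with multiplier $(2K-1+\beta KM_-)x$ for $x\ge0$, and substitution verifies (1). Assumption 1 is immediate.

*An invariant class.* Let $\mathcal C$ consist of the arrays with $p\le0$ at positive nodes, $p\ge0$ at negative nodes, and $p(-h)\le3h$. It contains $p_0$. For $p\in\mathcal C$, consider the marginal payoff

$$\mathcal E(y)=-x-2y+\beta\,\mathcal Ip(y).$$

At a node $x\ge h$, all feasible choices satisfy $y\le-Kx\le-h$, so $\mathcal E(y)\ge(2K-1)x>0$. The solution is $y=-Kx$, with $\mu\ge(2K-1)x$. Hence $p^+(x)=(K-2)x-K\mu<0$.

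At a node $x\le-h$, we have $\mathcal E(y)>0$ for $y\le-h$ and $\mathcal E(y)<0$ for $y>|x|$. Every solution therefore lies in $(-h,|x|]$, where the constraint $y\le-Kx$ is slack. Hence $p^+(x)=2|x|-y\in[\,|x|,\,2|x|+h\,]$.

It follows that $p^+\in\mathcal C$.

*The node $x=0$.* Feasibility requires $y\le0$. If $p(0)>0$, then $\mathcal E>0$ on the feasible set. So $y=0$, $\mu=\beta p(0)$ and $p^+(0)=-\beta Kp(0)$.

If $p(0)<0$, the unique solution is $y=-sh$, where

$$s=\frac{\beta|p(0)|}{2h+\beta p(-h)+\beta|p(0)|}\in(0,1),$$

and then $p^+(0)=sh>0$.

The sign of $p_n(0)$ thus alternates, and $g_n(0)=0$ for odd $n$. Put $t_n=p_{2n}(0)/h>0$. Using $p(-h)\le3h$ and $\beta^2K\ge10$,

$$t_{n+1}\ge\frac{\beta^2Kt_n}{5+\beta^2Kt_n}\ge\frac{2t_n}{1+2t_n}.$$

The map on the right is increasing, and its iterates converge to $1/2$ from any positive starting point. Hence $\liminf_nt_n\ge1/2$. Since $g_{2n}(0)=-ht_n$ for $n\ge1$, the result follows. □
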